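\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ta}{\tau^{\mathrm{ar}}}
\newcommand{\tha}{\tau^{\mathrm{ha}}}

\title{An unbiased and asymptotically optimal stopping rule for Monte Carlo methods of martingale difference type without variance stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

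\begin{document}
\maketitle

\begin{abstract}
\noindent
We construct a sequential rule for estimating the common conditional mean of a dependent sequence to precision $\epsilon$ with error probability $\delta$. Its output is exactly unbiased, and is asymptotically normal uniformly over all sequences obeying a moment bound of order $p>2$. The conditional variances need not stabilize or admit a consistent estimator. An explicit Berry--Esseen bound gives a guarantee for every $\epsilon$ when the moment bound is known. The rule draws $O(\epsilon^{-2})$ samples, whereas the batch rule of Wu and Kawai requires stabilization and draws a number of order $\epsilon^{-2-1/q}$, with $q$ set by the batch sizes. For a wide class of sequences, including all stationary ones, the leading constant is given by the harmonic, rather than the arithmetic, mean of the conditional variances. Under a regularity condition, no uniformly valid rule can improve on it.
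\end{abstract}

\section{Introduction}

The user of a Monte Carlo method usually knows what accuracy is wanted, but not how many samples it will take. A sequential stopping rule leaves that decision to the simulation itself. Such a rule is judged by its reliability, that is, whether the error exceeds $\epsilon$ with probability at most $\delta$, and by its complexity, that is, the number of samples drawn.

For iid samples, the asymptotic theory goes back to Chow and Robbins \cite{CR}, and rules with a non-asymptotic guarantee exist under a kurtosis bound \cite{HJLO}. For dependent output, Glynn and Whitt \cite{GW} derive asymptotic validity from a functional limit theorem and a strongly consistent variance estimator. Blanchet, Glynn and Yang \cite{BGY} have recently dispensed with the consistent estimator, while retaining a joint functional limit theorem with a self-similar limit.

Our subject is a sequence whose conditional mean given the past is a constant $\mu$, while its conditional law is otherwise free to change. Adaptive importance sampling and adaptive control variates produce such sequences. Wu and Kawai \cite{WK} monitor the variance over growing batches, and simulate the last batch a second time to remove the bias due to stopping. Their main result \cite[Proposition 4.5]{WK} gives the growth of the stopping batch and the asymptotic normality of the output, provided that the batch variance is asymptotically deterministic. They name implementable Berry--Esseen bounds as a direction for further work.

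The closest subsequent results concern a fixed sample size. Ramdas and Martinez-Taboada \cite{RM}, extending \cite{MR}, give confidence intervals that are valid under martingale dependence and a known conditional moment bound, and that match the classical normal interval at iid laws. They do not seek a normal approximation under arbitrary adaptation. Leiner et al.\ \cite{LBKRK} obtain normal limits when either the average conditional variance converges, possibly to a random limit, or suitable estimates of the conditional variances are available, which they construct from known sampling policies. As for efficiency, it is classical that inverse conditional variances are the best weights \cite{God}. They have been estimated under structural assumptions, for instance for Markov chains \cite{Wef} and for variances that are functions of rescaled time \cite{XP}. Weighting in adaptive importance sampling is studied in \cite{DP,OZ}.

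The difficulty is that, without such structure, the conditional variances cannot be estimated and the sample mean need not be asymptotically normal. We therefore control the quadratic variation instead of estimating it. A one-line recursion produces weights which, on every path, bring the empirical quadratic variation close to its target just as the total weight reaches its own. The same recursion competes with the best weights chosen in hindsight. The resulting rule has the following properties.
\begin{itemize}
\item It is exactly unbiased without regeneration, and uniformly asymptotically normal under a moment bound alone, with an explicit error bound (Theorems \ref{thm:BE} and \ref{thm:main}).
\item To first order, it is never slower than the Chow--Robbins rule supplied with the true variances. For stationary sequences, among others, it is as fast as an oracle using the true inverse-variance weights (Theorem \ref{thm:main}).
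\item At a regular model, no uniformly valid rule improves on that oracle (Theorem \ref{thm:lower}).
\end{itemize}
We know of no earlier rule with these properties in this generality.

Several ingredients are borrowed. Stopping when predictable weights reach a fixed total comes from fixed-accuracy estimation in autoregression \cite{BK,LS,KP}, and trimming the last weight for unbiasedness comes from \cite{BK}. The recursion is online gradient descent \cite{Zin}. That a constant step size forces a pathwise balance by telescoping is the principle of adaptive conformal inference \cite{GC} and gradient equilibrium \cite{AJT}. Running one forecaster in each cell of a partition of the past follows \cite{GL,FH}. Our normal approximation uses the heat equation as in \cite{Bol}, with time measured by realized squares as in \cite{RM}. The lower bound combines Le Cam's local expansions with the Bayesian method of Blyth \cite{Bly}; its Gaussian prototype is in \cite{SW}.

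Section \ref{sec:prelim} fixes the notation and assumptions, and Section \ref{sec:problem} describes the problem and the benchmarks. Section \ref{sec:rule} presents the rule and the results, which Section \ref{sec:illus} applies to the two examples of \cite{WK}. Section \ref{sec:conc} concludes. All proofs are deferred to Section \ref{sec:proofs}, and Appendix \ref{app} completes the comparison with \cite{WK}.

\section{Preliminaries}\label{sec:prelim}

We write $\Phi$ for the standard normal distribution function and $x^+:=x\vee0$, and we set $1/0:=+\infty$ and $\min\emptyset:=+\infty$. A \emph{model} is a filtered probability space $(\Omega,\F,(\F_k)_{k\ge0},\PP)$ with adapted observations $O_k=(X_k,Z_k)$, $k\in\N$. Here $X_k$ is real, and $Z_k$ is an optional vector of fixed dimension, such as the current parameter of an adaptive sampler. We write $\E_k:=\E[\,\cdot\,|\F_k]$.

\begin{assumption}\label{ass}
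There is $\mu\in\R$ such that $\E_{k-1}[X_k]=\mu$ for all $k$. For some $p\ge2$ and $s>0$, the differences $\xi_k:=X_k-\mu$ satisfy $n^{-1}\sum_{k\le n}\E|\xi_k|^p\le s^p$ for all $n$.
\end{assumption}

Let $\M(p,s)$ be the class of these models, with $\mu$ arbitrary. The moment bound is unconditional, and the class grows as $p$ decreases. Put
\[
\sigma_k^2:=\E_{k-1}[\xi_k^2],\qquad V_n:=\sum_{k\le n}\sigma_k^2,\qquad I_n:=\sum_{k\le n}\sigma_k^{-2}.
\]
The Cauchy--Schwarz inequality gives $I_n\ge n^2/V_n$.

The rule consults the past through a finite label. Fix a list of real \emph{features} $F_k^1,F_k^2,\dots$, each a measurable function of $O_1,\dots,O_{k-1}$. For each lag $j\in\N$, every coordinate of $O_{k-j}$ must appear at a position not depending on $k$, where $O_k:=0$ for $k\le0$. The user may insert further features, such as variance forecasts. For an integer $r\ge0$, the points of $2^{-r}\mathbb Z\cap[-r,r]$ cut $\R$ into $r2^{r+1}+2$ right-open intervals. The \emph{label} $J_k^r$ records which interval contains each of $F_k^1,\dots,F_k^r$. It has $d_r:=(r2^{r+1}+2)^r$ possible values and is a function of $J_k^{r+1}$.

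Let $\mathcal S_{r,m}(n)$ be the random set of vectors $v\in\R^n$ for which $\{1,\dots,n\}$ splits into at most $m$ intervals, on each of which $v_k$ depends on $k$ only through $J_k^r$.

\begin{definition}
A model has \emph{learnable variances} if
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\frac1n\,\E\Big[\min_{v\in\mathcal S_{r,r}(n)}\sum_{k\le n}|v_k-\sigma_k^2|\Big]=0.
\]
\end{definition}

This property is needed only to attain the optimal complexity, and never for reliability. It covers the following settings.

\begin{proposition}\label{prop:learn}
A model in $\M(p,s)$ with $p>2$ has learnable variances in each of these cases.

\noindent(a) $\sigma_k^2$ converges in probability to a finite, possibly random, limit.

\noindent(b) For all large $k$, $\sigma_k^2$ is a fixed continuous function of finitely many features, each satisfying $\lim_{R\to\infty}\limsup_n n^{-1}\sum_{k\le n}\PP(|F_k^i|>R)=0$.

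\noindent(c) $\{O_k\}$ is strictly stationary and $(\F_k)$ is its natural filtration.
\end{proposition}

In case (c), we extend the sequence to $k\in\mathbb Z$ and put $\tilde\sigma_k^2:=\E[\xi_k^2\,|\,O_j,\ j<k]$.

\section{Problem formulation}\label{sec:problem}

Fix $\delta\in(0,1)$ and let $z:=\Phi^{-1}(1-\delta/2)$. For each $\epsilon>0$, we seek a stopping time $\tau$ and an output $\hat\mu$ for which $\PP(|\hat\mu-\mu|>\epsilon)$ is at most $\delta$, exactly or in the limit. Throughout, $\tau$ counts all samples drawn.

The rule of \cite{WK} uses batches $M(t)=\{m(t-1)+1,\dots,m(t)\}$. It stops at the first $t$ with $\epsilon|M(t)|^{1/2}\ge z(v(t)+a(t))$, where $v^2(t)$ is a batch variance and $a(t)>0$ decreases to zero. It then regenerates that batch from the state at time $m(t-1)$ and outputs the new batch mean. Let $v_0^2(t):=|M(t)|^{-1}\sum_{k\in M(t)}\E[\xi_k^2]$. The hypotheses of \cite[Proposition 4.5 (iii)]{WK} include that $v_0^2$ is bounded away from zero and infinity, and that
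\begin{equation}\label{eq:WK}
v^2(t)/v_0^2(t)\to1\ \text{ a.s.},\qquad v_0^2(t)/|M(t)|\sim ct^{-2q}\ \text{ for some }c,q>0.
\end{equation}
The conclusions are that the error divided by $\epsilon$ tends in law to $\mathcal N(0,z^{-2})$, and that the stopping batch is of order $\epsilon^{-1/q}$. As $m(t)$ is of order $t^{2q+1}$, the number of samples is of order $\epsilon^{-2-1/q}$. Moreover, the first condition in \eqref{eq:WK} cannot be dropped.

\begin{example}\label{ex:fail}
Let $m(t)=t^5$, let $v^2(t)$ be the empirical batch variance, and let $\{\varepsilon_k\}$ be iid symmetric signs. Put $s_t:=2-\varepsilon_{m(t-1)+1}\in\{1,3\}$. Let $X_k:=\varepsilon_k$ at the first index of $M(t)$, and $X_k:=s_t\varepsilon_k$ at the others. The sequence is bounded, $\mu=0$ and $v_0^2(t)\to5$. By Hoeffding's inequality and the Borel--Cantelli lemma, $v(t)-s_t\to0$ a.s.

For every $\kappa>0$, the number of batches with $\epsilon^2|M(t)|/z^2\in[1+\kappa,1+2\kappa]$ diverges, so with probability tending to one some such batch has $s_t=1$. The stopping batch thus has size $(1+o_\PP(1))z^2/\epsilon^2$. Its regenerated copy draws a new scale, so the error probability tends to $\delta/2+1-\Phi(z/3)$. For $\delta=0.05$, this is about $0.28$.
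\end{example}

We measure complexity against two oracles that know the conditional variances. For a target $H$, to be thought of as $z^2/\epsilon^2$, and a variance floor $\alpha\ge0$, let
\begin{equation}\label{eq:oracles}
\ta_\alpha:=\min\{n\in\N:n\ge H(\alpha\vee V_n/n)\},\qquad
\tha_\alpha:=\min\Big\{n\in\N:\sum_{k\le n}\frac1{\sigma_k^2\vee\alpha}\ge H\Big\}.
\end{equation}
The first is the Chow--Robbins time, essentially $H$ times the arithmetic mean of the variances. The second is essentially $H$ times their harmonic mean, and $\tha_0\le\ta_0$. The floor may be arbitrarily small. It prevents an oracle from stopping at once because a single variance happens to vanish.

\section{The stopping rule}\label{sec:rule}

\subsection{The stopping rule based on self-calibrating weights}

Choose $H>0$, an inflation $a\in(0,1]$, a truncation level $T\ge1$, a step size $\eta\in(0,1/(2T)]$, and a label level $r$. Write $\bar X_k:=k^{-1}\sum_{j\le k}X_j$, with $\bar X_0:=X_1$.

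\medskip
\noindent\textbf{Algorithm.} Set $c(j):=1$ for every label $j$. For $k=1,2,\dots$, do the following.
\begin{enumerate}
\item Set $\lambda_k:=c(J_k^r)$ and $w_k:=\lambda_k\wedge(H-\sum_{j<k}w_j)$.
\item Draw $O_k$ and set $Y_k:=a+\min\{(X_k-\bar X_{k-1})^2,T\}$.
\item Update one entry of the table by
\begin{equation}\label{eq:update}
c(J_k^r)\leftarrow\lambda_k+\eta(1-\lambda_kY_k).
\end{equation}
\item If $\sum_{j\le k}w_j=H$, set $\tau:=k$ and stop.
\end{enumerate}
Draw one independent standard normal variable $\zeta$ and output
\begin{equation}\label{eq:output}
\hat\mu:=\frac1H\sum_{k\le\tau}w_kX_k+\frac{\zeta}{H}\Big(a\sum_{k\le\tau}w_k^2\Big)^{1/2}.
\end{equation}

We set $w_k:=0$ for $k>\tau$, so that every $w_k$ is $\F_{k-1}$-measurable. The second term of \eqref{eq:output} supplies the variance that the inflation $a$ adds to $Y_k$. It is there to cover degenerate sequences (Remark \ref{rem:noise}). Define the deterministic quantity
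\[
\beta:=4\eta T+\frac{2d_r}{\eta a^2H}.
\]

\begin{proposition}\label{prop:path}
The following hold for every sequence of observations.

\noindent(i) $1/(2T)\le\lambda_k\le1/a$ for all $k\le\tau$, and so $\tau\le\lceil2TH\rceil$.

\noindent(ii) $\big|H^{-1}\sum_{k\le\tau}w_k^2Y_k-1\big|\le\beta$.

\noindent(iii) If $n<\tau$, $m\in\N$ and $u\in\mathcal S_{r,m}(n)\cap[0,1/a]^n$, then
\[
\sum_{k\le n}(2u_k-u_k^2Y_k)\le(1+(m+1)\beta)H.
\]
\end{proposition}

Part (ii) replaces the assumption of variance stabilization. To read Part (iii), note that $\sup_u(2u-u^2\sigma^2)=\sigma^{-2}$. The sum thus measures the information extracted by the weights $u$, and the rule stops before any such competitor has collected much more than $H$.

\subsection{Reliability in the non-asymptotic regime}

\begin{theorem}\label{thm:BE}
Let the model belong to $\M(p,s)$ with $p\ge2$. Then $\E[\hat\mu]=\mu$. Moreover, for every integer $N\ge4H$,
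\begin{equation}\label{eq:BE}
\sup_{x\in\R}\big|\PP(\sqrt H(\hat\mu-\mu)\le x)-\Phi(x)\big|
\le3\max\Big\{\beta^{1/4},\Big(\frac{\Gamma_N}{a^2H}\Big)^{1/3}\Big\}+2\Big(\frac{8s^2H}{N}\Big)^{p/2},
\end{equation}
where $\Gamma_N:=3s^2\sqrt{N(2+\log N)}+\sum_{k\le N}\E[(\xi_k^2-T)^+]$. The last sum is at most $Ns^pT^{1-p/2}$.
\end{theorem}

From now on, except in Appendix \ref{app}, asymptotic statements refer to the tuning
\begin{equation}\label{eq:tuning}
a=1/\log H,\qquad T=H^{1/3},\qquad\eta=H^{-2/3},\qquad r=\max\{i:d_i\le H^{1/6}\},
\end{equation}
for $H\ge8$. It involves neither $p$ nor $s$, and gives $\beta\le4H^{-1/3}+2H^{-1/6}\log^2H$.

For $p>2$, let $\Delta_{p,s}(H)$ be the right side of \eqref{eq:BE} under \eqref{eq:tuning}, with the sum in $\Gamma_N$ replaced by $Ns^pT^{1-p/2}$ and with $N=\lceil4H^{1+\min\{p-2,2\}/12}\rceil$. This explicit function tends to zero at a polynomial rate. A user who knows $p$ and $s$ may take
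\begin{equation}\label{eq:guar}
H_{\epsilon,\delta}:=\min\big\{H\in\{8,9,\dots\}:2(1-\Phi(\epsilon\sqrt H))+2\Delta_{p,s}(H)\le\delta\big\}.
\end{equation}
A user who does not may take $H=8\vee(z^2/\epsilon^2)$.

\subsection{Asymptotic validity and complexity}

\begin{theorem}\label{thm:main}
Let $p>2$, let the model belong to $\M(p,s)$, and let $H$ depend on $\epsilon$ so that $\epsilon^2H\to z^2$ as $\epsilon\to0+$.

\noindent(i) Uniformly over $\M(p,s)$, the law of $\epsilon^{-1}(\hat\mu-\mu)$ tends to $\mathcal N(0,z^{-2})$ in Kolmogorov distance, and $\PP(|\hat\mu-\mu|>\epsilon)\to\delta$. The choice \eqref{eq:guar} satisfies $\epsilon^2H\to z^2$ and gives $\PP(|\hat\mu-\mu|>\epsilon)\le\delta$ for every $\epsilon>0$.

\noindent(ii) Uniformly over $\M(p,s)$, we have $\E[\tau]=O(\epsilon^{-2})$ and, for every $\alpha>0$,
\[
\epsilon^2\,\E[(\tau-\ta_\alpha)^+]\to0,\qquad\epsilon^2\,\E[(\tha_0-\tau)^+]\to0.
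\]

\noindent(iii) If the variances are learnable, then $\epsilon^2\E[(\tau-\tha_\alpha)^+]\to0$ for every $\alpha>0$. If they are also bounded below by a positive constant, then $\epsilon^2\E|\tau-\tha_0|\to0$.

\noindent(iv) If $\{O_k\}$ is stationary and ergodic with its natural filtration, then
\[
\epsilon^2\tau\to\frac{z^2}{\E[\tilde\sigma_1^{-2}]}\quad\text{in }L^1,
\]
where the limit is zero if the expectation is infinite.
\end{theorem}

Part (i) recovers the limit law of \cite[Proposition 4.5]{WK} without \eqref{eq:WK}. Part (iv) needs no mixing, Markov property or smoothness. By Jensen's inequality, its limit is strictly below the classical constant $z^2\mathrm{Var}(X_1)$ unless $\tilde\sigma_1^2$ is constant.

\begin{remark}\label{rem:noise}
If $\liminf_k\sigma_k^2>0$ a.s., then the second term of \eqref{eq:output} is $o_\PP(\epsilon)$. At such a model, it may be omitted without affecting unbiasedness or the limit law.
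\end{remark}

\subsection{Optimality}

A competing rule assigns to each $\epsilon$ a stopping time $\tau'$ and an output $\mu'$, determined by the observations up to $\tau'$ and an independent random seed. It may be biased and nonlinear. We call it \emph{uniformly valid} if, for all $p>2$ and $s>0$,
\[
\limsup_{\epsilon\to0+}\sup_{\M(p,s)}\PP(|\mu'-\mu|>\epsilon)\le\delta,
\]
where failure to stop counts as an error. We call a model \emph{regular} if it belongs to some $\M(p,s)$ with $p>2$, and there are constants $\alpha,K>0$ with $\sigma_k^2\ge\alpha$ and $\E_{k-1}|\xi_k|^p\le K\sigma_k^p$ for all $k$.

For $h\in\R$ and $A\ge2$, we construct in \eqref{eq:pert} a local perturbation $\PP^{h,A}$ of a regular model, depending on $\epsilon$, with mean $\mu+h\epsilon/z$. Apart from a vanishing shift, it changes each conditional law only by a density that tends to one uniformly. The proof below uses the validity of the competitor only along these perturbations.

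\begin{theorem}\label{thm:lower}
Consider a regular model and a uniformly valid rule $(\tau',\mu')$, and let $H=z^2/\epsilon^2$ in \eqref{eq:oracles}.

\noindent(i) If $\epsilon^2(\tau'-\tha_0)^+\to0$ in probability, then $\epsilon^2|\tau'-\tha_0|\to0$ in probability.

\noindent(ii) If $I_n/n$ tends in probability to a constant $\iota\in(0,\infty)$, then
\[
\sup_{h,A}\ \limsup_{\epsilon\to0+}\ \epsilon^2\,\E^{h,A}[\tau']\ge z^2/\iota.
\]
If the variances are also learnable, then the proposed rule has $\epsilon^2\E^{h,A}[\tau]\to z^2/\iota$ for every $h$ and $A$.
\end{theorem}

Part (i) concerns each model separately. At a regular model with learnable variances, a valid rule that is no slower than ours to first order cannot be faster either. Part (ii) says that our expected complexity is locally asymptotically minimax.

\begin{remark}
Some restriction is unavoidable in Theorem \ref{thm:main} (iii). Let $X_k=s_k\varepsilon_k$, with iid symmetric signs $\varepsilon_k$ and a deterministic sequence $s_k\in\{1,3\}$. Suppose that a uniformly valid rule had $\epsilon^2(\tau'-\tha_0)^+\to0$ in probability for every such sequence. Averaging over iid uniform $s_k$ would give $\tau'\le(9/5+o_\PP(1))H$ for iid samples of variance $5$. For those samples $\tha_0=\lceil5H\rceil$, which contradicts Theorem \ref{thm:lower} (i).
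\end{remark}

\section{Illustrations}\label{sec:illus}

We evaluate the results analytically on the two settings simulated in \cite{WK}.

\subsection{ARCH(1)}

Let $\xi_0=0$, $\xi_k=\sigma_k\varepsilon_k$ and $\sigma_k^2=\omega+\theta\xi_{k-1}^2$, where $\omega>0$ and $\theta\in(0,1)$. The $\varepsilon_k$ are iid with mean zero, variance one and a finite moment of order above two. For $p>2$ close to $2$, we have $\theta\|\varepsilon_1^2\|_{p/2}<1$, so Minkowski's inequality bounds $\|\sigma_k^2\|_{p/2}$ uniformly. The model is thus regular, and its variances are learnable by Proposition \ref{prop:learn} (b).

The stationary ergodic sequence $\tilde\sigma_k^2:=\omega\sum_{j\ge0}\theta^j\varepsilon_{k-1}^2\cdots\varepsilon_{k-j}^2$ satisfies $\E|\sigma_k^2-\tilde\sigma_k^2|\to0$. Hence $I_n/n\to\E[\tilde\sigma_1^{-2}]$ in $L^1$, and $\epsilon^2\E[\tau]\to z^2/\E[\tilde\sigma_1^{-2}]$, although the rule does not know the form of the model.

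With the batches $m(t)=t^5$ used in \cite{WK}, the total sample size is of order $\epsilon^{-5/2}$. The last batch alone has about $z^2\epsilon^{-2}\omega/(1-\theta)$ samples, as does the Chow--Robbins rule. That constant diverges as $\theta\uparrow1$. Ours stays bounded whenever $\varepsilon_1^2$ is not constant, since then $\E\log\varepsilon_1^2<0$ and the series converges a.s.\ even at $\theta=1$.

\subsection{Adaptive control variates}

Let $X_k=f(U_k)+\langle\boldsymbol\theta_{k-1},U_k-\one/2\rangle$. Here $U_k$ is uniform on the unit cube and independent of $\F_{k-1}$, the function $f$ is in $L^p$ for some $p>2$, and $\{\boldsymbol\theta_k\}$ is any bounded adapted sequence. Take $Z_k=\boldsymbol\theta_k$. As $\sigma_k^2$ is a quadratic polynomial in $\boldsymbol\theta_{k-1}$, the variances are learnable. The model is regular unless $f$ is a.e.\ affine. The rule is then valid and optimal whether or not the parameter search converges, which allows, for example, constant learning rates and restarts.

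\section{Concluding remarks}\label{sec:conc}

A moment bound of order above two suffices for unbiased sequential estimation with asymptotically exact error probability. At regular models with learnable variances, this robustness costs nothing to first order, even against an oracle that knows every conditional variance.

Two questions remain. First, we have not optimized the exponents in \eqref{eq:BE}. The guaranteed choice \eqref{eq:guar} is very conservative at practical precisions, and the tuning \eqref{eq:tuning} has not been tested numerically. Second, when the variances tend to zero, Theorem \ref{thm:main} gives a complexity of $o(\epsilon^{-2})$ but does not identify the best order.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:learn}]
Since $n^{-1}\sum_{k\le n}\E[(\sigma_k^2-C)^+]\le s^pC^{1-p/2}$, it suffices in (a) and (b) to approximate $\sigma_k^2\wedge C$ for fixed $C$. In (a), take every $v_k$ equal to the limit of $\sigma_k^2\wedge C$, and use bounded convergence.

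In (b), let $v_k$ be the given function, truncated at $C$, evaluated at a fixed point of the cell recorded by $J_k^r$. When the features involved lie in $[-R,R]$, the error vanishes uniformly as $r\to\infty$, by uniform continuity on compact sets. Otherwise it is at most $C$, where we may take the function to be nonnegative. Now let $R\to\infty$.

In (c), let $\mathcal G_{k,i}$ be generated by the intervals of level $i$ containing the coordinates of $O_{k-1},\dots,O_{k-i}$. These finite $\sigma$-fields increase to $\sigma(O_j,j<k)$. Put $v_k:=\E[\xi_k^2|\mathcal G_{k,i}]$ for $k>i$, and $v_k:=0$ otherwise. By stationarity, $v\in\mathcal S_{r,r}(n)$ for all $n$ once $r$ is large in terms of $i$. By stationarity and L\'evy's upward theorem,
\begin{equation}\label{eq:levy}
\E|\sigma_k^2-\tilde\sigma_k^2|\to0\quad\text{as }k\to\infty.
\end{equation}
For the same reasons, $\E|v_k-\tilde\sigma_k^2|$ does not depend on $k>i$ and vanishes as $i\to\infty$.
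\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
(i) We have $a\le Y_k\le2T$, and hence $\eta Y_k\le1$. The new entry in \eqref{eq:update} equals $(1-\eta Y_k)\lambda_k+\eta Y_k\cdot Y_k^{-1}$, a convex combination of $\lambda_k$ and $Y_k^{-1}$. By induction, all entries stay in $[1/(2T),1/a]$.

(ii) Write $d:=d_r$, $S:=\sum_{k<\tau}\lambda_k$ and $S':=\sum_{k<\tau}\lambda_k^2Y_k$. Then $H-1/a\le S<H$. Square \eqref{eq:update} and sum over $k<\tau$. For the table after step $\tau-1$, we obtain
\[
\sum_j(c(j)^2-1)=2\eta(S-S')+\eta^2\sum_{k<\tau}(1-\lambda_kY_k)^2.
\]
The left side lies in $[-d,d/a^2]$. Its upper bound, together with $2\eta\le1$, gives
\[
S'\ge H-\frac1a-\frac{d}{2\eta a^2}\ge H-\frac d{\eta a^2}\ge(1-\beta)H.
\]
By (i), $(1-\lambda_kY_k)^2\le1+\lambda_k^2Y_k^2\le2T(\lambda_k+\lambda_k^2Y_k)$. The lower bound on the left side therefore gives $S'-S\le d/(2\eta)+\eta T(S+S')$. As $\eta T\le1/2$, it follows that $S'-S\le d/\eta+4\eta TH$. The remaining term satisfies $0\le w_\tau^2Y_\tau\le2T/a^2\le1/(\eta a^2)$, which proves (ii).

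(iii) Since $(\lambda_k-u_k)^2Y_k\ge0$,
\[
2u_k-u_k^2Y_k\le\lambda_k^2Y_k+2u_k(1-\lambda_kY_k).
\]
The first terms on the right sum to at most $(1+\beta)H$ by (ii). Consider the indices in one interval that carry one label $j$. There $u_k$ is constant, and the sum of $\eta(1-\lambda_kY_k)$ is the change of $c(j)$ over the interval, which is at most $1/a$. There are at most $md$ such sets. The second terms thus sum to at most $2md/(\eta a^2)\le m\beta H$.
\end{proof}

We prepare two lemmas for Theorem \ref{thm:BE}. For all $k\in\N$, put $G_k:=\min\{(X_k-\bar X_{k-1})^2,T\}$.

\begin{lemma}\label{lem:mom}
Let the model belong to $\M(p,s)$ with $p\ge2$. Then $\sum_{k\le N}\E|G_k-\xi_k^2|\le\Gamma_N$. If $\beta\le1/2$, then for every integer $n\ge4H$,
\begin{equation}\label{eq:tail}
\PP(\tau>n)\vee\PP(\tha_0>n)\le(8s^2H/n)^{p/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $e_k:=\bar X_{k-1}-\mu$. Then $\E[e_1^2]\le s^2$, and orthogonality gives $\E[e_k^2]\le s^2/(k-1)$ for $k\ge2$. Hence $\sum_{k\le N}\E[e_k^2]\le s^2\min\{N,2+\log N\}$. The first claim follows from the Cauchy--Schwarz inequality and
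\[
|G_k-\xi_k^2|\le2|\xi_ke_k|+e_k^2+(\xi_k^2-T)^+.
\]

The identity $\sum_{k\le n}(X_k-\bar X_n)^2=\sum_{k=2}^n(1-1/k)(X_k-\bar X_{k-1})^2$ shows that $\sum_{k\le n}G_k\le2\sum_{k\le n}\xi_k^2$. On $\{\tau>n\}$, apply Proposition \ref{prop:path} (iii) with $m=1$ and the constant weight $n/\sum_{k\le n}Y_k\le1/a$. This gives
\[
n^2\le2H\sum_{k\le n}Y_k\le2Hn+4H\sum_{k\le n}\xi_k^2,
\]
and so $n^{-1}\sum_{k\le n}\xi_k^2\ge n/(8H)$. On $\{\tha_0>n\}$, we have $n^2/V_n\le I_n<H$, and so $V_n/n>n/H$. By Jensen's inequality, both averages have $(p/2)$th moment at most $s^p$. Markov's inequality gives \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:heat}
Fix $x\in\R$ and $b>0$, and let $g(t,y):=\Phi((x-y)/\sqrt t)$. If $0\le\gamma\le b^2$ and $t-\gamma\ge b^2$, then for all $y,D\in\R$,
\[
|g(t-\gamma,y+D)-g(t,y)-Dg_y(t,y)|\le\frac{|D^2-\gamma|}{3b^2}+\frac{\gamma^{3/2}}{2b^3}.
\]
\end{lemma}

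\begin{proof}
We have $g_t=g_{yy}/2$. At times at least $b^2$, the second, third and fourth derivatives in $y$ are bounded in modulus by $1/(4b^2)$, $2/(5b^3)$ and $3/(5b^4)$. Let $\mathcal R(D)$ be the expression inside the modulus, and let $D':=\pm\sqrt\gamma$ have the sign of $D$, with either sign if $D=0$. Then $|\mathcal R'(v)|\le|v|/(4b^2)+\gamma/(5b^3)$ and $\sqrt\gamma|D-D'|\le|D^2-\gamma|$. Integration gives
\[
|\mathcal R(D)-\mathcal R(D')|\le\Big(\frac18+\frac15\Big)\frac{|D^2-\gamma|}{b^2}.
\]
Next,
\begin{align*}
\mathcal R(D')={}&\Big(g(t,y+D')-g(t,y)-D'g_y(t,y)-\frac\gamma2g_{yy}(t,y)\Big)\\
&-\frac12\int_0^\gamma\big(g_{yy}(t-v,y+D')-g_{yy}(t,y)\big)\,dv.
\end{align*}
Hence $|\mathcal R(D')|\le(\frac1{15}+\frac15)\gamma^{3/2}/b^3+\frac3{40}\gamma^2/b^4\le\gamma^{3/2}/(2b^3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BE}]
The weights are bounded and predictable, they sum to $H$, and $\tau$ is bounded. Hence $\E[\sum_kw_kX_k]=H\mu$. The second term of \eqref{eq:output} has mean zero, so $\hat\mu$ is unbiased. The last assertion of the theorem follows from $(\xi_k^2-T)^+\le|\xi_k|^pT^{1-p/2}$.

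Let $b$ be the maximum in \eqref{eq:BE}. We may assume $b\le1/3$, and then $\beta\le b^4<1/2$. Put
\[
D_k:=\frac{w_k\xi_k}{\sqrt H},\qquad\gamma_k:=\frac{w_k^2G_k}{H},\qquad q_k:=\frac{aw_k^2}{H}.
\]
With iid standard normal variables $\zeta_k$ independent of the model, define
\[
S_n:=\sum_{k\le n}(D_k+\sqrt{q_k}\zeta_k),\qquad t_n:=1+\beta+b^2-\sum_{k\le n}(\gamma_k+q_k).
\]
Then $S_\tau$ has the law of $W:=\sqrt H(\hat\mu-\mu)$. By Proposition \ref{prop:path} (ii), $t_n\ge b^2$ for all $n$, and $t_\tau\le b^2+2\beta$. The inequality between arithmetic and geometric means gives $\beta\ge4\sqrt2\,(T/(a^2H))^{1/2}\ge5\sqrt{\gamma_k}$. In particular, $\gamma_k\le b^2$ and $\sum_k\gamma_k^{3/2}\le(\beta/5)(1+\beta)\le0.3\,b^4$.

Integrating out $\zeta_k$ gives $\E[g(t_k,S_k)]=\E[g(t_{k-1}-\gamma_k,S_{k-1}+D_k)]$. Also, $\E[D_kg_y(t_{k-1},S_{k-1})]=0$. We apply Lemma \ref{lem:heat} pathwise, sum over $k\le N$ and use Lemma \ref{lem:mom}, to get
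\[
|\E[g(t_N,S_N)]-g(t_0,0)|\le\frac{\Gamma_N}{3b^2a^2H}+0.15\,b\le\frac b2.
\]
On $\{\tau\le N\}$, we have $(t_N,S_N)=(t_\tau,S_\tau)$. Since $|g_t|\le1/(8t)$, replacing $t_\tau$ by $b^2$ costs at most $\beta/(4b^2)\le b/4$. Replacing $t_0$ by $1+b^2$ costs at most $\beta/8\le b/8$. Thus, for every $x$,
\begin{equation}\label{eq:smooth}
|\E[g(b^2,W)]-g(1+b^2,0)|\le b+\PP(\tau>N)=:\Delta'.
\end{equation}

It remains to remove the smoothing, by a standard argument. Put $f(x):=\PP(W\le x)-\Phi(x)$ and $\Delta:=\sup|f|$. The left side of \eqref{eq:smooth} equals $|\E[f(x-b\zeta_1)]|$. For $v\ge0$, we have $f(x+v)\ge f(x)-2v/5$. Let $\ell:=\Phi^{-1}(7/8)<1.2$, so that $\PP(|\zeta_1|\le\ell)=3/4$. Splitting on this event gives
\[
\Delta'\ge\E[f(x+b\ell-b\zeta_1)]\ge\tfrac34\big(f(x)-\tfrac25b\ell\big)-\tfrac14\Delta.
\]
Using $x-b\ell$ gives the same bound with $-f(x)$ in place of $f(x)$. Taking the supremum, we find $\Delta\le2\Delta'+0.72\,b\le3b+2\PP(\tau>N)$. Now apply \eqref{eq:tail}.
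\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Remark \ref{rem:noise}]
The limits in (i) follow from $\Delta_{p,s}(H)\to0$. The guarantee follows from $\PP(|\hat\mu-\mu|>\epsilon)\le2(1-\Phi(\epsilon\sqrt H))+2\Delta_{p,s}(H)$. Finally, $\epsilon^2H_{\epsilon,\delta}\ge z^2$, and for every $z'>z$ the integer $\lceil(z'/\epsilon)^2\rceil$ satisfies the condition in \eqref{eq:guar} when $\epsilon$ is small. This proves (i).

For the rest, we may assume $p\le4$. By \eqref{eq:tail}, the variables $\tau/H$ and $\tha_0/H$ are uniformly integrable over $\M(p,s)$ and large $H$. In particular, $\E[\tau]=O(H)$. Fix $A\ge4$ and put $N:=\lceil AH\rceil$. Summing \eqref{eq:tail} gives
\begin{equation}\label{eq:over}
\E[(\tau-N)^+]+\E[(\tha_0-N)^+]\le C_{p,s}A^{1-p/2}H.
\end{equation}

\emph{Step 1: passage to conditional variances.} Let $f_k$ be predictable with $|f_k|\le1$. Davis's inequality bounds the expected maximum of a martingale by a constant times the expected square root of its quadratic variation. As $p/2\in(1,2]$, it yields
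\begin{equation}\label{eq:davis}
\E\max_{n\le N}\Big|\sum_{k\le n}f_k(\xi_k^2-\sigma_k^2)\Big|
\le C\Big(\sum_{k\le N}\E|\xi_k^2-\sigma_k^2|^{p/2}\Big)^{2/p}\le2Cs^2N^{2/p}.
\end{equation}
Write $Q_n(u):=\sum_{k\le n}(2u_k-u_k^2\sigma_k^2)$. Fix $i\in\N$ and $U\ge1$, and take $H$ so large that $r\ge i$ and $1/a\ge U$. By Proposition \ref{prop:path} (iii),
\begin{equation}\label{eq:key}
Q_l(u)\le H+\rho\quad\text{for all }l<\tau\wedge N\text{ and }u\in\mathcal S_{i,i+1}(l)\cap[0,U]^l,
\end{equation}
where
\[
\rho:=(i+2)\beta H+U^2\Big(aN+\sum_{k\le N}|G_k-\xi_k^2|+2(i+1)\sum_j\max_{n\le N}\Big|\sum_{k\le n}\one(J_k^i=j)(\xi_k^2-\sigma_k^2)\Big|\Big).
\]
This holds simultaneously for all such $u$, so $u$ may be chosen in hindsight. By Lemma \ref{lem:mom} and \eqref{eq:davis}, $\E[\rho]=o(H)$. Similarly, Proposition \ref{prop:path} (ii) and \eqref{eq:davis} with $f_k=a^2w_k^2$ give
\begin{equation}\label{eq:pqv}
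\E\Big[\Big(\sum_{k\le N}w_k^2\sigma_k^2-H\Big)^+\Big]\le\beta H+a^{-2}(\Gamma_N+2Cs^2N^{2/p})=o(H).
\end{equation}
Both estimates are uniform over $\M(p,s)$.

\emph{Step 2: from information to time.} Let $\kappa\in(0,1]$, $n\le N$, $n'\in\N\cup\{\infty\}$ and $\rho'\ge0$. Extend a vector $u\in\R^n$ by $u_k:=\kappa$ for $k>n$. If $Q_l(u)\le H+\rho'$ whenever $n<l<n'\wedge N$, then
\begin{equation}\label{eq:ext}
(n'-n)^+\le(n'-N)^++1+\frac{(H-Q_n(u))^++\rho'}{2\kappa}+\frac\kappa2V_N.
\end{equation}
Indeed, take $l:=(n'\wedge N)-1$. If $l\le n$, there is nothing to prove. Otherwise, use $Q_l(u)\ge Q_n(u)+2\kappa(l-n)-\kappa^2V_N$. When $n>N$, we use $(n'-n)^+\le(n'-N)^+$ in place of \eqref{eq:ext}.

\emph{Step 3: Part (ii).} Take $n=\ta_\alpha$, $n'=\tau$, and $u_k=H/n\le1/\alpha$ for $k\le n$. Then $Q_n(u)=2H-H^2V_n/n^2\ge H$. By \eqref{eq:key} with $i=1$ and $U=1\vee\alpha^{-1}$, we may take $\rho'=\rho$. Thus \eqref{eq:over} and \eqref{eq:ext} give, uniformly,
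\[
\limsup_{H\to\infty}H^{-1}\E[(\tau-\ta_\alpha)^+]\le C_{p,s}A^{1-p/2}+\kappa s^2A/2.
\]
Let $\kappa\to0$ and then $A\to\infty$.

For the other claim, take $n=\tau$, $n'=\tha_0$, and $u_k=w_k$ for $k\le n$. Since $Q_l(u)\le I_l<H$ for $l<\tha_0$, we may take $\rho'=0$. On $\{\tau\le N\}$, we have $H-Q_\tau(w)=\sum_{k\le N}w_k^2\sigma_k^2-H$. By \eqref{eq:pqv}, we conclude in the same way.

\emph{Step 4: Part (iii).} Let $v\in\mathcal S_{i,i}(N)$ minimize $\mathcal E:=\sum_{k\le N}|v_k-\sigma_k^2|$. Take $n=\tha_\alpha$, $n'=\tau$, and $u_k=1/(v_k\vee\alpha)$ for $k\le n$. For $x,y\ge\alpha$,
\[
\frac1x-\Big(\frac2y-\frac x{y^2}\Big)=\Big|\frac1x-\frac1y\Big|\frac{|x-y|}{y}\le\frac{|x-y|}{\alpha^2}.
\]
With $x=\sigma_k^2\vee\alpha$ and $y=v_k\vee\alpha$, this gives $Q_n(u)\ge H-\mathcal E/\alpha^2$ on $\{n\le N\}$. Apply \eqref{eq:key} and \eqref{eq:ext}, take expectations and divide by $H$. Letting $H\to\infty$, $i\to\infty$, $\kappa\to0$ and $A\to\infty$, in this order, proves the first claim. If $\sigma_k^2\ge\alpha$ for all $k$, then $\tha_\alpha=\tha_0$, and (ii) gives the second.

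\emph{Step 5: Part (iv).} Put $\iota_\alpha:=\E[(\tilde\sigma_1^2\vee\alpha)^{-1}]$, which increases to $\iota_0$ as $\alpha\downarrow0$. For $\alpha>0$, the ergodic theorem and \eqref{eq:levy} give $n^{-1}\sum_{k\le n}(\sigma_k^2\vee\alpha)^{-1}\to\iota_\alpha$ in $L^1$. Hence $\tha_\alpha/H\to1/\iota_\alpha$ in probability. By (iii) and Proposition \ref{prop:learn} (c), $(\tau/H-1/\iota_0)^+\to0$ in probability.

Suppose now that $\iota_0<\infty$. Since $\sigma_k^2=\E_{k-1}[\tilde\sigma_k^2]$, Jensen's inequality gives $\E[\sigma_k^{-2}]\le\iota_0$. The nonnegative difference $I_n/n-n^{-1}\sum_{k\le n}(\sigma_k^2\vee\alpha)^{-1}$ therefore has mean at most $\iota_0-\iota_\alpha+o(1)$. It follows that $I_n/n\to\iota_0$ in $L^1$, and that $\tha_0/H\to1/\iota_0$ in probability. Part (ii) supplies the matching lower bound on $\tau/H$. In both cases, uniform integrability completes the proof.

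For Remark \ref{rem:noise}, consider the event that $\tau\le N$ and $\sigma_k^2\ge\alpha$ for all $k>k_0$. Its probability can be made close to one by the choice of $A$, $\alpha$ and $k_0$. On it, $a\sum_kw_k^2\le k_0/a+(a/\alpha)\sum_{k\le N}w_k^2\sigma_k^2$, which is $o_\PP(H)$ by \eqref{eq:pqv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We include the seed of the competitor in $\F_0$, which changes no conditional moment.

\emph{Step 1: the perturbations.} Let $B:=H^{1/8}$, and let $\chi_k$ be $\xi_k/\sigma_k$ clipped to $[-B,B]$. By regularity, $\E_{k-1}[\chi_k\xi_k]/\sigma_k\in[1-KB^{2-p},1]$. For large $H$, the variables $\psi_k:=(\chi_k-\E_{k-1}[\chi_k])/\E_{k-1}[\chi_k\xi_k]$ therefore satisfy
\[
\E_{k-1}[\psi_k]=0,\quad\E_{k-1}[\psi_k\xi_k]=1,\quad|\psi_k|\le4B/\sqrt\alpha,\quad1\le\sigma_k^2\E_{k-1}[\psi_k^2]\le1+o(1),
\]
where the $o(1)$ is deterministic and uniform in $k$. In this proof, let $N:=\min\{n:I_n\ge AH\}$. This stopping time is a.s.\ finite, by the argument for \eqref{eq:tail}, and $I_N\le AH+1/\alpha$. With $t:=h/\sqrt H$, define
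\begin{equation}\label{eq:pert}
L_n:=\prod_{k\le n\wedge N}(1+t\psi_k),\qquad d\PP^{h,A}:=L_N\,d\PP,\qquad X_k^h:=X_k+t\one(k>N).
\end{equation}
The perturbed model has measure $\PP^{h,A}$ and observations $(X_k^h,Z_k)$.

Note that $|t\psi_k|\to0$ uniformly. For $q\ge2$ and $|x|\le1/2$, we have $(1+x)^q\le1+qx+C_qx^2$. Hence $L_n^q\exp(-C_qt^2\sum_{k\le n\wedge N}\E_{k-1}[\psi_k^2])$ is a supermartingale. For fixed $h$ and $A$, the positive martingale $(L_n)$ is thus bounded in every $L^q$, uniformly in large $H$. So $\PP^{h,A}$ is a probability measure, and under it $X_k^h$ has conditional mean $\mu+t$. Fix $p'\in(2,p)$. By H\"older's inequality, the perturbed models lie in one class $\M(p',s')$ for all large $H$. The competitor is therefore valid along them.

\emph{Step 2: the limit experiment.} Run the competitor on the unshifted observations and put $\nu:=\tau'\wedge N$. The shift affects neither $\nu$, nor the event $\{\tau'\le N\}$, nor the output on that event. Define
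\[
M_H:=H^{-1/2}\sum_{k\le\nu}\psi_k,\qquad R_H:=I_\nu/H,\qquad\hat h_H:=\sqrt H(\mu'-\mu)\one(\tau'\le N).
\]
These variables are $\F_\nu$-measurable and do not depend on $h$. Under $\PP$, the variable $M_H$ is bounded in $L^2$, and $H^{-1}\sum_{k\le\nu}(\psi_k^2-\E_{k-1}[\psi_k^2])$ has variance $O(B^2/H)$. Expanding the logarithm gives
\[
\log L_\nu=hM_H-h^2R_H/2+o_\PP(1).
\]
Every sequence $\epsilon\to0$ has a subsequence along which $(M_H,R_H,\hat h_H)$ converges in law under $\PP$ to some $(M,R,\hat h)$ in $\R\times[0,A]\times[-\infty,\infty]$. Put $\Lambda_h:=\exp(hM-h^2R/2)$. By uniform integrability, $\E[\Lambda_h]=1$ for every $h$.

Success of the competitor in the perturbed model implies $R_H\ge A$ or $|\hat h_H-h|\le z$. These are closed conditions, so the portmanteau theorem and uniform integrability yield
\[
1-\delta\le\E\big[\Lambda_h\big(\one(R\ge A)+\one(|\hat h-h|\le z)\big)\big],\qquad h\in\R.
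\]
Let $\Psi(x):=2\Phi(z\sqrt x)-1$. This function is concave and strictly increasing, with $\Psi(1)=1-\delta$. Let $\pi_\kappa$ be the $\mathcal N(0,1/\kappa)$ law. As a measure in $h$, $\Lambda_h\pi_\kappa(dh)$ is proportional to a normal law of variance $1/(R+\kappa)$. Such a law gives mass at most $\Psi(R+\kappa)$ to an interval of length $2z$. Hence
\begin{equation}\label{eq:bayes}
\Psi(1)\le\int\E\big[\Lambda_h\big(\one(R\ge A)+\Psi(R+\kappa)\big)\big]\pi_\kappa(dh).
\end{equation}

\emph{Step 3: Part (i).} Take $A=2$. Since $I_\nu\le H+(1+(\tau'-\tha_0)^+)/\alpha$, the hypothesis gives $R\le1$ a.s. Then \eqref{eq:bayes} implies
\[
\int\E\big[\Lambda_h(\Psi(1+\kappa)-\Psi(R+\kappa))\big]\pi_\kappa(dh)\le\Psi(1+\kappa)-\Psi(1)=O(\kappa).
\]
The integrand is nonnegative. Divide by $\sqrt\kappa$ and let $\kappa\to0$. Fatou's lemma gives $\int\E[\Lambda_h(\Psi(1)-\Psi(R))]\,dh=0$, and so $R=1$ a.s. As this holds for every subsequential limit, $I_\nu/H\to1$ in probability. The Cauchy--Schwarz inequality, over the indices strictly between $\nu$ and $\tha_0$, gives
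\[
\big((\tha_0-1-\nu)^+\big)^2\le V_{\tha_0}\,(H-I_\nu)^+.
\]
Here $V_{\tha_0}=O_\PP(H)$, by \eqref{eq:tail} and $\E[V_n]\le s^2n$. Hence $(\tha_0-\tau')^+\le(\tha_0-\nu)^+=o_\PP(H)$, which proves (i).

\emph{Step 4: Part (ii).} Suppose that the supremum is at most $\gamma z^2/\iota$ for some $\gamma\in(0,1)$. By monotonicity of $I_n$, we have $\max_{n\le CH}|I_n-\iota n|=o_\PP(H)$ for every $C$. Thus $N/H\to A/\iota$ in probability, and $R_H=\iota\nu/H+o_\PP(1)$. Fatou's lemma gives, along the subsequence,
\[
\E[\Lambda_hR]\le\liminf\iota\,\E^{h,A}[\nu]/H\le\gamma\quad\text{for every }h.
\]
By the inequalities of Markov and Jensen, \eqref{eq:bayes} then gives $\Psi(1)\le\gamma/A+\Psi(\gamma+\kappa)$. This is false for large $A$ and small $\kappa$.

Finally, let the variances be learnable. By Theorem \ref{thm:main} (iii), $\epsilon^2\tau\to z^2/\iota$ in $\PP$-probability, and so $\PP(\tau\le N)\to1$. On $\{\tau\le N\}$, the shift does not affect the rule. As $L_N$ is bounded in $L^2$, the same convergence holds in $\PP^{h,A}$-probability. The bound \eqref{eq:tail}, applied in $\M(p',s')$, gives uniform integrability, and hence convergence of the means.
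\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{AJT} A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani. Gradient equilibrium in online learning: theory and applications. Preprint, 2025.
\bibitem{BGY} J.~Blanchet, P.~Glynn, and W.~Yang. Extending subsampling to sequential stopping. arXiv:2609.00717, 2026.
\bibitem{Bly} C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22, 1951.
\bibitem{Bol} E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.}, 10, 1982.
\bibitem{BK} V.~Z. Borisov and V.~V. Konev. On sequential parameter estimation in discrete-time processes. \emph{Autom. Remote Control}, 38, 1977.
\bibitem{CR} Y.~S. Chow and H.~Robbins. On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem{DP} B.~Delyon and F.~Portier. Asymptotic optimality of adaptive importance sampling. arXiv:1806.00989, 2018.
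\bibitem{FH} D.~P. Foster and S.~Hart. ``Calibeating'': beating forecasters at their own game. \emph{Theor. Econ.}, 18, 2023.
\bibitem{GC} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.
\bibitem{GW} P.~W. Glynn and W.~Whitt. The asymptotic validity of sequential stopping rules for stochastic simulations. \emph{Ann. Appl. Probab.}, 2, 1992.
\bibitem{God} V.~P. Godambe. The foundations of finite sample estimation in stochastic processes. \emph{Biometrika}, 72, 1985.
\bibitem{GL} L.~Gy\"orfi and G.~Lugosi. Strategies for sequential prediction of stationary time series. In \emph{Modeling Uncertainty}. Kluwer, 2002.
\bibitem{HJLO} F.~J. Hickernell, L.~Jiang, Y.~Liu, and A.~B. Owen. Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2012}. Springer, 2013.
\bibitem{KP} V.~Konev and S.~Pergamenshchikov. On guaranteed estimation of the mean of an autoregressive process. \emph{Ann. Statist.}, 25, 1997.
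\bibitem{LS} T.~L. Lai and D.~Siegmund. Fixed accuracy estimation of an autoregressive parameter. \emph{Ann. Statist.}, 11, 1983.
\bibitem{LBKRK} J.~Leiner, A.~Bibaut, N.~Kallus, A.~Ramdas, and K.~Khamaru. Adaptive inference for functionals of M-estimands. arXiv:2609.39274, 2026.
\bibitem{MR} D.~Martinez-Taboada and A.~Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.
\bibitem{OZ} A.~B. Owen and Y.~Zhou. The square root rule for adaptive importance sampling. arXiv:1901.02976, 2019.
\bibitem{RM} A.~Ramdas and D.~Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.
\bibitem{SW} C.~Stein and A.~Wald. Sequential confidence intervals for the mean of a normal distribution with known variance. \emph{Ann. Math. Statist.}, 18, 1947.
\bibitem{Wef} W.~Wefelmeyer. Quasi-likelihood models and optimal inference. \emph{Ann. Statist.}, 24, 1996.
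\bibitem{WK} J.~Wu and R.~Kawai. Stopping rules for Monte Carlo methods of martingale difference type. arXiv:2510.22690, 2025.
\bibitem{XP} K.-L. Xu and P.~C.~B. Phillips. Adaptive estimation of autoregressive models with time-varying variances. \emph{J. Econometrics}, 142, 2008.
\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}
}

\appendix
\section{Comparison with the batch rule under second moments}\label{app}

The empirical-variance rule of \cite{WK} is justified there under a fourth moment condition \cite[Theorem 4.6]{WK}. Their Proposition 4.5 itself, however, takes a consistent batch variance as given and asks only for a Lindeberg condition. We check that Theorem \ref{thm:BE} also covers that setting.

Assume that $v_0^2$ is bounded away from zero and infinity and that $v_0^2(t)/|M(t)|\sim ct^{-2q}$. Assume also that, in probability,
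\[
\ell_t:=\frac1{|M(t)|}\sum_{k\in M(t)}\E_{k-1}\big[\xi_k^2\one(\xi_k^2>|M(t)|)\big]\to0,\qquad
\frac1{|M(t)|v_0^2(t)}\sum_{k\in M(t)}\sigma_k^2\to1.
\]
The first limit is part of the Lindeberg condition of \cite{WK}, and the second is used in the proof of their Theorem 4.4. The ratios in the second limit are nonnegative with mean one, and are thus uniformly integrable. A constant multiple of them dominates $\ell_t$, so $\E[\ell_t]\to0$. Since $m(t)$ is of order $t^{2q+1}$, the model belongs to some $\M(2,s)$.

Choose $\gamma\in(2q/(2q+1),1)$, and set
\[
H=z^2/\epsilon^2,\qquad a=1,\qquad r=0,\qquad T=H^\gamma,\qquad\eta=H^{-(1+\gamma)/2}.
\]
Then $\beta\to0$. Fix $A\ge4$ and let $N=\lceil AH\rceil$. For large $H$, every batch meeting $\{1,\dots,N\}$ has size at most $T$. The sum in $\Gamma_N$ is therefore at most the sum of $|M(t)|\E[\ell_t]$ over these batches, which is $o(H)$. The right side of \eqref{eq:BE} thus tends to $16s^2/A$, and $A$ is arbitrary. Hence $\hat\mu$ is unbiased and $\epsilon^{-1}(\hat\mu-\mu)$ tends in law to $\mathcal N(0,z^{-2})$. By \eqref{eq:tail}, the number of samples is $O_\PP(\epsilon^{-2})$, in place of the order $\epsilon^{-2-1/q}$.

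\end{document}
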